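# An Alon–Boppana Theorem for Cuts and Bisections

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

By the eigenvalue method, every bisection of a large $d$-regular Ramanujan graph contains at least a fraction $\frac12-\frac1{\sqrt d}$ of the edges. We ask how far any graph can exceed this guarantee. For every $\varepsilon>0$ and all large $d$, we prove that every $d$-regular graph with at least $d^{C(\varepsilon)}$ vertices has a bisection containing at most a fraction $\frac12-\frac{\Lambda-\varepsilon}{\sqrt d}$ of the edges. Here $\Lambda>0.7627$ is the value of a one-dimensional control problem, and nothing is assumed about the cycles of the graph. Random regular graphs show that no constant above the Parisi constant $P_*\approx0.7632$ is possible. Under the no-overlap-gap hypothesis for the Sherrington–Kirkpatrick model we have $\Lambda=P_*$, and random graphs are then asymptotically optimal edge expanders.

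The result follows from a lower bound on the max-cut of real-weighted graphs without short frustrated cycles. The same method shows that every triangle-free $d$-regular graph of large degree has a cut containing at least a fraction $\frac12+\frac{0.381}{\sqrt d}$ of the edges.

## 1. Cuts, bisections and known bounds

Consider a graph $G=(V,E)$ with $n$ vertices, $m$ edges and nonzero real edge weights $w_{ij}$, extended by zero to the non-edges. An unweighted graph has all weights equal to one. A vector $x\in\{\pm1\}^V$ defines a cut of weight $\frac12w(E)+\frac12H(x)$, where

$$H(x)=-\sum_{ij\in E}w_{ij}x_ix_j .$$

The largest weight of a cut is denoted by $mc(G)$. A *bisection* is a cut whose two classes differ in size by at most one. For an unweighted graph, $bw(G)$ is the least number of edges in a bisection. The *edge expansion* $h(G)$ is the minimum of $e(S,V\setminus S)/|S|$ over $0<|S|\le n/2$.

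Poljak [16] applied the eigenvalue upper bound $\varphi(G)$ to Ramanujan graphs and obtained explicit graphs of large girth without large cuts. For a non-bipartite $d$-regular Ramanujan graph of even order, the two ends of the spectrum give

$$mc(G)\le\Big(\frac12+\frac{1}{\sqrt d}\Big)m,\qquad bw(G)\ge\Big(\frac12-\frac{1}{\sqrt d}\Big)m. \tag{1}$$

By the Alon–Boppana theorem [15], large regular graphs cannot have an essentially smaller second eigenvalue. Their cuts, however, can be better than (1).

**Theorem 1.** ([6]) *With probability tending to one as $n\to\infty$, a random $d$-regular graph satisfies*

$$mc(G)=\Big(\frac12+\frac{P_*+o_d(1)}{\sqrt d}\Big)m,\qquad bw(G)=\Big(\frac12-\frac{P_*+o_d(1)}{\sqrt d}\Big)m,$$

*where $P_*$ is the ground state energy of the Sherrington–Kirkpatrick model.* ∎

Numerically, $P_*\approx0.7632$. Our question is whether some other graphs do better still.

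For bisections, the question goes back to the work of Bollobás [4] on edge expansion. Alon [2] proved that $bw(G)\le(\frac12-c/\sqrt d)m$ for all sufficiently large $d$-regular graphs, with a small absolute constant $c>0$; see also [18].

For the max-cut some restriction is needed, as disjoint unions of cliques show. The bound $mc(G)\ge(\frac12+(c-o_d(1))/\sqrt d)m$ is known for $d$-regular graphs with

- $c\approx0.177$ if $G$ is triangle-free [19], improved to $c\approx0.281$ in [12];
- $c=\frac2\pi\cos\frac{\pi}{k+1}$ if the girth is at least $2k$ ([22], see also [5]), which gives $c\approx0.318$ for triangle-free graphs.

The closest earlier result is due to El Alaoui, Montanari and Sellke [8]. Under a hypothesis recalled below, they approach $P_*$ in both problems on regular graphs of large degree that are *locally tree-like*. Their analysis uses the independence of messages arriving from different branches of a tree. We remove the assumption on the local structure altogether for bisections. For the max-cut we only exclude short odd cycles. Irregular degrees are allowed in both problems, and weights in the second.

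Our constant comes from the control problem of [14] and [7]. Let $B$ be a standard Brownian motion on $[0,1]$. A *control* is a progressively measurable functional $u_t=u_t(B)\ge0$ such that $\mathbb E\int_0^1u_t^2\,dt<\infty$ and $|\int_0^1u_t\,dB_t|\le1$ almost surely. Set

$$J(u)=\int_0^1(\mathbb Eu_t)\,(\mathbb Eu_t^2)^{1/2}\,dt,\qquad \Lambda=\sup_u J(u).$$

**Lemma 2.** *We have*

$$1\ \ge\ \Lambda\ \ge\ \frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}\ >\ 0.7627 .$$

**Proof.** By the Itô isometry, $J(u)\le\mathbb E\int u_t^2\,dt\le1$. For the lower bound, write the martingale $M_t=\mathbb E[\operatorname{sign}B_1\mid B_t]$ as $\int_0^tu_s\,dB_s$. Then $u_t$ is twice the conditional density of $B_1$ at $0$, so $\mathbb Eu_t=\sqrt{2/\pi}$. Differentiating $\mathbb EM_t^2=\frac2\pi\arcsin t$ gives $\mathbb Eu_t^2=\frac2\pi(1-t^2)^{-1/2}$. Hence $J(u)=\frac2\pi\int_0^1(1-t^2)^{-1/4}dt$, which is the stated number. ∎

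The *no-overlap-gap hypothesis* says that, for every large inverse temperature $\beta$, the support of the Parisi measure of the Sherrington–Kirkpatrick model is an interval $[0,q_\beta]$. Under this hypothesis, Montanari [14, Section 3] obtains from the Parisi equation a control, vanishing after time $q_\beta$, such that

$$\mathbb Eu_t^2=1\quad(t\le q_\beta),\qquad \lim_{\beta\to\infty}\int_0^{q_\beta}\mathbb Eu_t\,dt=P_* .$$

We shall see that $\Lambda\le P_*$, so the hypothesis implies $\Lambda=P_*$. We understand that proofs of the hypothesis, or of its zero-temperature form, were announced in 2026 by P. Lopatto and by H.-B. Chen. We have not checked them and do not rely on them. All our bounds in terms of $\Lambda$ are unconditional. Only the closing of the gap between $0.7627$ and $P_*$ needs the hypothesis.

Section 2 constructs vectors which show that the eigenvalue bound is large for every reweighting of the vertices. In Section 3 these vectors drive a diffusion that ends in a cut, which gives the general bound, Theorem 6. Section 4 treats bisections, edge expansion and graphs of given odd girth.

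## 2. Lower bounds on the eigenvalue bound

Fix an integer $k\ge2$ and a number $0<\tau\le1$, and write $\gamma_k=\cos\frac\pi{k+1}$. For a vertex $i$, put

$$s_i=\Big(\sum_jw_{ij}^2\Big)^{1/2}.$$

We call $i$ *$\tau$-flat* if $s_i>0$ and $|w_{ij}|\le\tau s_i$ for all $j$. In an unweighted graph, $s_i$ is the square root of the degree $d_i$, and $i$ is $\tau$-flat when $d_i\ge\tau^{-2}$. Let $F$ be the set of $\tau$-flat vertices, and set

$$N=\sum_{i\in F}s_i,\qquad p_{ij}=w_{ij}^2/s_i^2\quad(i\in F).$$

An *$r$-system* is a family of unit vectors $y_i\in\mathbb R^V$, $i\in V$, with nonnegative coordinates, such that $y_i(z)=0$ whenever $\operatorname{dist}(i,z)>r$.

A cycle is *frustrated* if it has an odd number of edges of positive weight. If all weights are positive, these are the odd cycles. If all weights are negative, no cycle is frustrated.

**Lemma 3.** *Suppose that $G$ has no frustrated cycle of length at most $2r+1$. Then there are signs $\sigma_z(i)$ such that, for every $r$-system $y$, the vectors $\hat y_i(z)=\sigma_z(i)y_i(z)$ satisfy*

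$$-w_{ij}\langle\hat y_i,\hat y_j\rangle=|w_{ij}|\langle y_i,y_j\rangle,\qquad |\langle\hat y_i,\hat y_j\rangle|\le\langle y_i,y_j\rangle \tag{2}$$

*for all $i,j\in V$.*

**Proof.** Take a breadth-first search tree of the ball of radius $r$ around $z$. Let $\sigma_z(i)=-1$ if the tree path from $z$ to $i$ has an odd number of positive edges, and let $\sigma_z(i)=1$ in all other cases. An edge $ij$ inside the ball either belongs to the tree or closes a cycle of length at most $2r+1$. In both cases $\sigma_z(i)\sigma_z(j)=-\operatorname{sign}w_{ij}$. This gives the equality in (2), and the inequality is clear. ∎

The next lemma makes no assumption on cycles. Its vectors are square roots of the occupation measures of a random walk.

**Lemma 4.** *For every $v\in[0,b]^V$ there is a $(k-1)$-system $y$ such that*

$$\sum_{ij\in E}|w_{ij}|v_iv_j\langle y_i,y_j\rangle\ \ge\ \gamma_k\sum_{i\in F}s_iv_i\Big(\sum_jp_{ij}v_j^2\Big)^{1/2}-b^2\sqrt\tau\,N. \tag{3}$$

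*Moreover, $y_i$ is a Borel function of the values $v_j$ with $\operatorname{dist}(i,j)\le k-1$.*

**Proof.** Put $a_{ij}=|w_{ij}|v_iv_j$ and $a_i=(\sum_ja_{ij}^2)^{1/2}$. For $i\in F$ we have

$$a_i=s_iv_i\Big(\sum_jp_{ij}v_j^2\Big)^{1/2}\le b^2s_i,\qquad a_{ij}\le\tau b^2s_i. \tag{4}$$

Define a stochastic matrix $Q$ by $Q_{ij}=a_{ij}^2/a_i^2$ if $a_i>0$, and by $Q_{ii}=1$ if $a_i=0$. The numbers

$$c_r=\sqrt{\tfrac2{k+1}}\,\sin\tfrac{\pi(r+1)}{k+1},\qquad r=0,\dots,k-1,$$

satisfy $\sum_r c_r^2=1$ and $\sum_{r=1}^{k-1}c_{r-1}c_r=\gamma_k$. Define nonnegative vectors $y_i$ and $g_i$ by

$$y_i(z)^2=\sum_{r=0}^{k-1}c_r^2\,(Q^r)_{iz},\qquad g_i(z)^2=\sum_jQ_{ij}\,y_j(z)^2=\sum_{r=1}^{k}c_{r-1}^2\,(Q^r)_{iz}.$$

Then $y$ is a $(k-1)$-system which depends on $v$ in the required way. The Cauchy–Schwarz inequality gives $g_i(z)y_i(z)\ge\sum_{r=1}^{k-1}c_{r-1}c_r(Q^r)_{iz}$. Summing over $z$, we get

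$$\langle g_i,y_i\rangle\ge\gamma_k. \tag{5}$$

Now fix $z$ and write $\alpha_i=y_i(z)$. Choose a linear order $\prec$ on $V$ along which $\alpha$ is nondecreasing, and set

$$U_i=\sum_{j\succ i}a_{ij}\alpha_j,\qquad D_i=\sum_{j\prec i}a_{ij}\alpha_j .$$

Each edge has one lower and one upper end, so

$$\sum_{i\in V}\alpha_iU_i=\sum_{i\in V}\alpha_iD_i=\sum_{ij\in E}a_{ij}\alpha_i\alpha_j. \tag{6}$$

Let $i\in F$. By (4), and because $\alpha_j\le\alpha_i$ for $j\prec i$,

$$a_i^2g_i(z)^2=\sum_ja_{ij}^2\alpha_j^2\le U_i^2+\tau b^2s_i\alpha_iD_i .$$

Taking square roots and using the inequality between the geometric and arithmetic means, we obtain

$$a_ig_i(z)\le U_i+\tfrac{\sqrt\tau}2\,\big(b^2s_i\alpha_i+D_i\big).$$

Multiply this by $\alpha_i$, and sum over $i\in F$ and over $z$. If $X$ denotes the left side of (3), then (5) and (6) give

$$\gamma_k\sum_{i\in F}a_i\le\Big(1+\tfrac{\sqrt\tau}2\Big)X+\tfrac{\sqrt\tau}2\,b^2N .$$

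This proves (3) when $X\le b^2N$. When $X>b^2N$, (3) follows directly from (4). ∎

The eigenvalue bound $\varphi(G)$ equals the maximum of $\frac12\sum_{ij\in E}w_{ij}(1-\langle y_i,y_j\rangle)$ over all families of unit vectors [17]. So Lemmas 3 and 4, with $v=(1,\dots,1)$, give

$$\varphi(G)\ge\tfrac12w(E)+\tfrac12(\gamma_k-\sqrt\tau)N$$

whenever no cycle of length at most $2k-1$ is frustrated. This is a weighted inequality of Alon–Boppana type; compare [20]. Rounding these vectors by a random hyperplane [11] retains a factor $2/\pi$ of the second term. We shall retain $\Lambda$ instead, by letting $v$ vary.

## 3. From vectors to cuts

For a system $y$ and $i\in F$, put $\bar y_i=\sum_jp_{ij}y_j$. We call $G$ *$\eta$-diffuse* if every $(k-1)$-system $y$ satisfies

$$\sum_{i\in F}s_i\|\bar y_i\|^2\le\eta N .$$

This property replaces the independence of the branches of a tree. When it fails, a large cut will exist for a simpler reason.

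A random vector $x\in\{\pm1\}^V$ is *$R$-local* if $\mathbb Ex_ix_j=0$ whenever $\operatorname{dist}(i,j)>R$.

The following rounding draws on several earlier ideas. Semidefinite solutions are rounded by Brownian motion in [1] and [9], and they are recomputed along a random walk in [3]. For spin glasses, the increments are taken from the top of the spectrum of a changing matrix in [21] and [13].

**Lemma 5.** *For every $k\ge2$ and $\varepsilon>0$ there are $\eta,\tau_0>0$ and $R$ with the following property. Let $\tau\le\tau_0$, and let $G$ be $\eta$-diffuse and without frustrated cycles of length at most $2k-1$. Then some $R$-local random vector $x$ satisfies $\mathbb EH(x)\ge(\gamma_k\Lambda-\varepsilon)N$.*

**Proof.** We may assume $\varepsilon<1$. Put $\delta=\varepsilon/7$, and fix a control $u$ with $J(u)\ge\Lambda-\delta$.

*Step (i): choice of the constants.* Let $\|\cdot\|$ be the norm of $L^2(dt\times d\mathbb P)$. The functional $J$ is defined for all nonnegative processes in this space, and

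$$|J(u)-J(u')|\le(\|u\|+\|u'\|)\,\|u-u'\|.$$

We claim that there is an adapted step process $\psi$, with values in some interval $[0,b]$, which has the following two properties. First, $J(\psi)\ge\Lambda-2\delta$. Second, if $\psi_\ell$ is its value on the step $I_\ell=(t_\ell,t_{\ell+1}]$, $0\le\ell<T$, then

$$\mathbb E\Big[\int_{I_\ell}(u_t-\psi_\ell)^2dt\ \Big|\ (B_t)_{t\le t_\ell}\Big]\le\delta^2\psi_\ell^2\,|I_\ell|\qquad\text{whenever }\psi_\ell>0. \tag{7}$$

Indeed, for any $\theta>0$ there is a bounded nonnegative adapted step process $\psi'$ with $\|u-\psi'\|\le\theta$. Replace $\psi'_\ell$ by zero on the event where it violates the inequality in (7). This changes the process by at most $\theta/\delta$ in norm, so the claim follows by taking $\theta$ small.

Put $\mu_\ell=\mathbb E\psi_\ell^2$ and $\kappa=\frac14(\delta/b)^4$. Apply the Itô representation theorem to $\psi_\ell^2$ and truncate the integrand. We obtain a number $K\ge1$ and decompositions

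$$\psi_\ell^2=\mu_\ell+\int_0^1f^\ell_t(B)\,dB_t+\rho_\ell(B),\qquad |f^\ell_t|\le K,\quad\mathbb E\rho_\ell^2\le\kappa. \tag{8}$$

Set

$$\eta=\kappa/K^2,\qquad \tau_0=\min(1,\delta^2/b^4),\qquad R=2T(k-1).$$

None of these numbers depends on $G$.

*Step (ii): the random cut.* Let $W^z$, $z\in V$, be independent Brownian motions, with joint filtration $(\mathcal F_t)$. We construct processes $B^i$, $i\in V$, starting at zero. Suppose that they are defined up to time $t_\ell$. Put $v_i^\ell=\psi_\ell(B^i)$, let $y^\ell$ be the system given by Lemma 4 for $v^\ell$, and sign it by Lemma 3. For $t\in I_\ell$ set

$$B^i_t=B^i_{t_\ell}+\sum_z\hat y^\ell_i(z)\,\big(W^z_t-W^z_{t_\ell}\big).$$

The $\hat y_i^\ell$ are $\mathcal F_{t_\ell}$-measurable unit vectors. Hence each $B^i$ is a standard Brownian motion with respect to $(\mathcal F_t)$, whatever the structure of the graph. On $I_\ell$, the covariation of $B^i$ and $B^j$ grows at the rate $\langle\hat y_i^\ell,\hat y_j^\ell\rangle$. By induction on $\ell$, the path $B^i$ is determined by the paths $W^z$ with $\operatorname{dist}(i,z)\le T(k-1)$.

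Let $M_i=\int_0^1u_t(B^i)\,dB^i_t$. This is a function of $B^i$ with mean zero and values in $[-1,1]$. Given $W$, choose the signs $x_i$ independently with means $M_i$. Then $\mathbb Ex_ix_j=\mathbb EM_iM_j$ for $i\ne j$, and $x$ is $R$-local. By the Itô isometry and (2),

$$\mathbb EH(x)=\sum_\ell\sum_{ij\in E}|w_{ij}|\ \mathbb E\Big[\langle y_i^\ell,y_j^\ell\rangle\int_{I_\ell}u_t(B^i)u_t(B^j)\,dt\Big].$$

Given $\mathcal F_{t_\ell}$, the last integral has expectation at least $(1-3\delta)|I_\ell|v_i^\ell v_j^\ell$. If $v_i^\ell v_j^\ell=0$, this holds because $u\ge0$. Otherwise, expand the product around $v_i^\ell v_j^\ell$. By (7) and the Cauchy–Schwarz inequality, the three error terms contribute at most $(2\delta+\delta^2)|I_\ell|v_i^\ell v_j^\ell$.

All the inner products are nonnegative, and $b^2\sqrt\tau\le\delta$. So Lemma 4 yields

$$\mathbb EH(x)\ge(1-3\delta)\Big(\gamma_k\sum_\ell|I_\ell|\sum_{i\in F}s_i\,\mathbb E\Big[v_i^\ell\sqrt{\mu_\ell+Z_i^\ell}\Big]-\delta N\Big), \tag{9}$$

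where $Z_i^\ell=\sum_jp_{ij}(v_j^\ell)^2-\mu_\ell$.

*Step (iii): averages over neighbourhoods.* By (8),

$$Z_i^\ell=\sum_jp_{ij}\int_0^1f^\ell_t(B^j)\,dB^j_t+\sum_jp_{ij}\,\rho_\ell(B^j).$$

By convexity, the second sum has second moment at most $\kappa$. By the Itô isometry and (2), the first has second moment at most

$$K^2\sum_{r=0}^{T-1}|I_r|\sum_{j,j'}p_{ij}p_{ij'}\,\mathbb E\langle y_j^r,y_{j'}^r\rangle=K^2\sum_{r=0}^{T-1}|I_r|\ \mathbb E\|\bar y_i^r\|^2 .$$

Since $G$ is $\eta$-diffuse, it follows that

$$\sum_{i\in F}s_i\,\mathbb E(Z_i^\ell)^2\le(2K^2\eta+2\kappa)N=(\delta/b)^4N .$$

Jensen's inequality now gives $\sum_{i\in F}s_i\,\mathbb E|Z_i^\ell|^{1/2}\le(\delta/b)N$. We also have $\sqrt{\mu_\ell+Z_i^\ell}\ge\sqrt{\mu_\ell}-|Z_i^\ell|^{1/2}$ and $v_i^\ell\le b$. Therefore

$$\sum_{i\in F}s_i\,\mathbb E\Big[v_i^\ell\sqrt{\mu_\ell+Z_i^\ell}\Big]\ge\big(\sqrt{\mu_\ell}\ \mathbb E\psi_\ell-\delta\big)N .$$

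Finally, $\sum_\ell|I_\ell|\sqrt{\mu_\ell}\,\mathbb E\psi_\ell=J(\psi)\ge\Lambda-2\delta$. Thus (9) gives

$$\mathbb EH(x)\ge(1-3\delta)(\gamma_k\Lambda-4\delta)N\ge(\gamma_k\Lambda-\varepsilon)N.\qquad∎$$

For the control of Lemma 2 we have $x_i=\operatorname{sign}B_1^i$. The procedure then adds up $T$ Gaussian projections, recomputing the vectors after each one, and takes the sign of the sum.

**Theorem 6.** *For every $k\ge2$ and $\varepsilon>0$ there are $\tau>0$ and $R$ such that the following holds. Let $G$ be a graph with real weights and without frustrated cycles of length at most $2k+1$. Then some $R$-local random vector $x$ satisfies $\mathbb EH(x)\ge(\gamma_k\Lambda-\varepsilon)N$. In particular,*

$$mc(G)\ \ge\ \frac12\sum_{e\in E}w_e+\frac12\Big(\Lambda\cos\frac\pi{k+1}-\varepsilon\Big)\sum_{i\ \tau\text{-flat}}\Big(\sum_jw_{ij}^2\Big)^{1/2}.$$

**Proof.** Take $\eta,\tau_0,R$ from Lemma 5. Increase $R$ to $2k$ if necessary, and put $\tau=\min(\tau_0,\eta/(2\pi))$. If $G$ is $\eta$-diffuse, Lemma 5 applies.

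Otherwise there is a $(k-1)$-system $y$ with $\sum_{i\in F}s_i\|\bar y_i\|^2>\eta N$. Put $\bar y_i=0$ for $i\notin F$, and define a $k$-system by

$$y_i'=\frac{y_i+\bar y_i}{\|y_i+\bar y_i\|}.$$

All coordinates are nonnegative and the denominators lie in $[1,2]$. Hence

$$\langle y_i',y_j'\rangle\ge\tfrac14\big(\langle\bar y_i,y_j\rangle+\langle y_i,\bar y_j\rangle\big).$$

For $i\in F$, flatness gives $|w_{ij}|\ge s_ip_{ij}/\tau$. Consequently

$$\sum_{ij\in E}|w_{ij}|\langle y_i',y_j'\rangle\ge\frac14\sum_{i\in F}\sum_j|w_{ij}|\langle\bar y_i,y_j\rangle\ge\frac1{4\tau}\sum_{i\in F}s_i\|\bar y_i\|^2\ge\frac{\eta N}{4\tau}.$$

Sign $y'$ by Lemma 3 with $r=k$, and let $x_i=\operatorname{sign}\langle\hat y_i',\xi\rangle$, where $\xi$ is a standard Gaussian vector. Then $\mathbb Ex_ix_j=\frac2\pi\arcsin\langle\hat y'_i,\hat y'_j\rangle$, so $x$ is $2k$-local. By (2),

$$\mathbb EH(x)=\frac2\pi\sum_{ij\in E}|w_{ij}|\arcsin\langle y_i',y_j'\rangle\ge\frac{\eta N}{2\pi\tau}\ge N .$$

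This is enough, because $\gamma_k\Lambda\le1$. ∎

The nonlinear term in Theorem 6 is a vertex-by-vertex counterpart of the term $(\sum_e w_e^2)^{1/2}$ in the Problem of [16]. Some flatness condition is necessary: a perfect matching has $\max H=\frac12\sum_is_i$.

For fixed $d$ and $k$, a random $d$-regular graph has girth greater than $2k+1$ with probability bounded away from zero as $n\to\infty$. So, by Theorem 1, the factor $\Lambda\cos\frac\pi{k+1}$ in Theorem 6 cannot be replaced by a number larger than $P_*$. Letting $k\to\infty$, we obtain

$$0.7627<\Lambda\le P_* .$$

## 4. Bisections, expansion and odd girth

**Theorem 7.** *For every $\varepsilon>0$ there are $d_0$ and $C$ such that every unweighted graph with minimum degree at least $d_0$, maximum degree $\Delta$ and $n\ge\Delta^C$ vertices satisfies*

$$bw(G)\le\frac m2-\frac{\Lambda-\varepsilon}2\sum_{i\in V}\sqrt{d_i}.$$

*If such a graph is $d$-regular, then*

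$$bw(G)\le\Big(\frac12-\frac{\Lambda-\varepsilon}{\sqrt d}\Big)m .$$

**Proof.** Give every edge the weight $-1$. Then no cycle is frustrated, and the cut defined by $x$ has $\frac12m-\frac12H(x)$ edges. Choose $k$ with $\gamma_k\ge1-\varepsilon/4$, and apply Theorem 6 with $\varepsilon/4$. If $d_0\ge\tau^{-2}$, then all vertices are flat and $N=\sum_i\sqrt{d_i}$. We get an $R$-local vector $x$ with $\mathbb EH(x)\ge(\Lambda-\varepsilon/2)N$.

By locality, $\mathbb E(\sum_ix_i)^2\le n\Delta^{R+1}$. Moving at most $\frac12|\sum_ix_i|$ vertices turns the cut into a bisection. With $C=R+3$, the expected number of edges added to the cut is at most

$$\tfrac12\Delta\sqrt{n\Delta^{R+1}}\le\frac n2\le\frac N{2\sqrt{d_0}} .$$

This is at most $\varepsilon N/4$ when $d_0\ge4/\varepsilon^2$. ∎

**Example.** A lower bound on $n$ is needed in Theorem 7. The incidence graph of a projective plane of order $d-1$ is $d$-regular, has fewer than $2d^2$ vertices, and has second eigenvalue $\sqrt{d-1}$. Each of its bisections therefore has at least $(\frac12-\frac1{2\sqrt d})m$ edges. ∎

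Let $h_d$ be the supremum of the numbers $h$ such that infinitely many $d$-regular graphs have edge expansion at least $h$. This is the quantity studied in [4] and [2].

**Corollary 8.** *As $d\to\infty$,*

$$\frac d2-(P_*+o(1))\sqrt d\ \le\ h_d\ \le\ \frac d2-(\Lambda-o(1))\sqrt d .$$

*Under the no-overlap-gap hypothesis, $h_d=\frac d2-(P_*+o(1))\sqrt d$.*

**Proof.** The upper bound follows from Theorem 7, since $h(G)\le bw(G)/\lfloor n/2\rfloor$.

For the lower bound, let $A$ be the adjacency matrix of a random $d$-regular graph of even order, and put $A'=A-\frac dn\mathbf 1\mathbf 1^T$. With high probability the conclusion of Theorem 1 holds, and $\|A'\|\le2\sqrt d$ by [10].

Let $0<|S|\le n/2$. If $|S|\le(\frac12-\frac2{\sqrt d})n$ and $d\ge16$, the eigenvalue bound gives

$$\frac{e(S,V\setminus S)}{|S|}\ge(d-2\sqrt d)\Big(\frac12+\frac2{\sqrt d}\Big)\ge\frac d2 .$$

Otherwise the sign vector $x$ of $S$ differs in at most $2n/\sqrt d$ coordinates from the sign vector $x'$ of a bisection. Then

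$$x^TA'x\le x'^TA'x'+O(d^{1/4}n)\le dn-4\,bw(G)+O(d^{1/4}n)=(2P_*+o(1))\sqrt d\,n .$$

It follows that

$$e(S,V\setminus S)=\frac dn|S|(n-|S|)-\frac14x^TA'x\ge\frac d2|S|-\frac{P_*+o(1)}2\sqrt d\,n .$$

Dividing by $|S|=(\frac12-o(1))n$ completes the proof. ∎

For regular graphs, the condition on cycles in Theorem 6 can be weakened by one step. This brings in the triangle-free graphs.

**Theorem 9.** *For every $k\ge2$ and $\varepsilon>0$ there is $d_0$ such that every unweighted $d$-regular graph with $d\ge d_0$ and without odd cycles of length at most $2k-1$ satisfies*

$$mc(G)\ge\Big(\frac12+\frac{\Lambda\cos\frac\pi{k+1}-\varepsilon}{\sqrt d}\Big)m .$$

*In particular, $mc(G)\ge(\frac12+\frac{0.381}{\sqrt d})m$ for triangle-free $d$-regular graphs of sufficiently large degree.*

**Proof.** Take $\eta\le1$ and $\tau=\tau_0$ from Lemma 5. For large $d$ all vertices are flat, and $N=2m/\sqrt d$. If $G$ is $\eta$-diffuse, Lemma 5 gives the result.

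Otherwise there is a $(k-1)$-system $y$ with $\sum_i\|\bar y_i\|^2>\eta n$. In Lemma 3 we may take $\sigma_z(i)=(-1)^{\operatorname{dist}(i,z)}$ on the ball of radius $k-1$ around $z$. Two neighbours of one vertex which both lie in this ball receive the same sign, since otherwise there would be an odd closed walk of length at most $2k-1$. Hence the vectors $q_i=\frac1d\sum_{j\sim i}\hat y_j$ satisfy $\|q_i\|=\|\bar y_i\|\le1$.

Let $X_i=\langle\hat y_i-\eta q_i,\xi\rangle$, where $\xi$ is a standard Gaussian vector. Since $\langle\hat y_i,\hat y_j\rangle\le0$ on every edge,

$$\frac1m\sum_{ij\in E}\mathbb EX_iX_j\le-\frac{2\eta}n\sum_i\|q_i\|^2+\eta^2\le-\eta^2 .$$

Each $X_i$ is a centred Gaussian variable of variance at most $4$. So there is $L=L(\eta)$ such that the truncation $X_i'$ of $X_i$ to $[-L,L]$ differs from $X_i$ by at most $\eta^2/8$ in $L^2$. The average of $\mathbb EX_i'X_j'$ over the edges is then at most $-\eta^2/2$.

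Given $\xi$, choose independent signs with means $X_i'/L$. The expected size of the resulting cut is at least $(\frac12+\frac{\eta^2}{4L^2})m$. This exceeds the required bound when $d$ is large.

For $k=2$, the constant in the theorem is $\Lambda/2>0.381$. ∎

Theorem 9 improves the asymptotic constant of [22] by a factor of more than $1.198$ for every $k$. It allows even cycles of all lengths and places no restriction on $n$.

The graphs which show that Theorem 7 is nearly sharp are random, while the explicit graphs considered in [16] are certified only by (1). We end with the problem of closing this gap.

**Problem.** *Is there a constant $c<1$ such that, for arbitrarily large fixed $d$, one can construct in deterministic polynomial time an infinite family of $d$-regular graphs with $bw(G)\ge(\frac12-\frac c{\sqrt d})m$?*

By Theorem 7, any such constant satisfies $c\ge\Lambda$.

## References

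[1] S. Abbasi-Zadeh, N. Bansal, G. Guruganesh, A. Nikolov, R. Schwartz and M. Singh, Sticky Brownian rounding and its applications to constraint satisfaction problems, *Proc. SODA* 2020.

[2] N. Alon, On the edge-expansion of graphs, *Combin. Probab. Comput.* **6**(1997), 145–152.

[3] N. Bansal, Constructive algorithms for discrepancy minimization, *Proc. FOCS* 2010.

[4] B. Bollobás, The isoperimetric number of random regular graphs, *European J. Combin.* **9**(1988), 241–244.

[5] C. Carlson, A. Kolla, R. Li, N. Mani, B. Sudakov and L. Trevisan, Lower bounds for max-cut in $H$-free graphs via semidefinite programming, *SIAM J. Discrete Math.* **35**(2021).

[6] A. Dembo, A. Montanari and S. Sen, Extremal cuts of sparse random graphs, *Ann. Probab.* **45**(2017), 1190–1217.

[7] A. El Alaoui, A. Montanari and M. Sellke, Optimization of mean-field spin glasses, *Ann. Probab.* **49**(2021).

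[8] A. El Alaoui, A. Montanari and M. Sellke, Local algorithms for maximum cut and minimum bisection on locally treelike regular graphs of large degree, *Random Structures Algorithms* **63**(2023).

[9] R. Eldan and A. Naor, Krivine diffusions attain the Goemans–Williamson approximation ratio, preprint, 2019.

[10] J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, *Mem. Amer. Math. Soc.* **195**(2008).

[11] M. X. Goemans and D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *J. ACM* **42**(1995), 1115–1145.

[12] J. Hirvonen, J. Rybicki, S. Schmid and J. Suomela, Large cuts with local algorithms on triangle-free graphs, *Electron. J. Combin.* **24**(2017).

[13] D. Jekel, J. S. Sandhu and J. Shi, Potential Hessian ascent: the Sherrington–Kirkpatrick model, *Proc. SODA* 2025.

[14] A. Montanari, Optimization of the Sherrington–Kirkpatrick Hamiltonian, *Proc. FOCS* 2019.

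[15] A. Nilli, On the second eigenvalue of a graph, *Discrete Math.* **91**(1991), 207–210.

[16] S. Poljak, Polyhedral and eigenvalue approximations of the max-cut problem, in: *Sets, Graphs and Numbers* (Budapest, 1991), Colloq. Math. Soc. János Bolyai **60**.

[17] S. Poljak and F. Rendl, Nonpolyhedral relaxations of graph-bisection problems, *SIAM J. Optim.* **5**(1995), 467–487.

[18] E. Räty and I. Tomon, Bisection width, discrepancy, and eigenvalues of hypergraphs, preprint, 2024.

[19] J. B. Shearer, A note on bipartite subgraphs of triangle-free graphs, *Random Structures Algorithms* **3**(1992), 223–226.

[20] N. Srivastava and L. Trevisan, An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification, *Proc. SODA* 2018.

[21] E. Subag, Following the ground states of full-RSB spherical spin glasses, *Comm. Pure Appl. Math.* **74**(2021).

[22] J. K. Thompson, O. Parekh and K. Marwaha, An explicit vector algorithm for high-girth MaxCut, *Proc. SOSA* 2022.
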